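# FIFO anomaly is universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fault curve of a reference string gives the number of FIFO page faults as a function of the memory size. Fornai and Iványi showed that it can rise by an arbitrarily large factor between two sizes. We describe the whole curve. Up to scaling and an absolute constant factor, the fault curves on the sizes $1,\dots,n$ are exactly the positive functions satisfying the Sleator–Tarjan inequalities. We also determine exactly which strict rankings of the sizes occur. The curve is hard to compute as well. A deterministic one-pass algorithm approximating it within a constant factor needs $(\frac12-o(1))n^2\log_2 n$ bits, as much as separate simulation of every size. Under the Orthogonal Vectors hypothesis, such an approximation also needs time almost quadratic in the length of the string.

## 1 Introduction

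A memory of $m$ frames, initially empty, serves a reference string $R$ by demand paging. A reference to a present page is a *hit*. Any other reference is a *fault* and loads the page. When room is needed, FIFO removes the page that was loaded first. The *state* is the queue of present pages, oldest first. Thus

$$\text{a loaded page is present iff fewer than $m$ faults have followed its last loading.}\tag{1}$$

Let $f(R,m)$ be the number of faults. We call $f(R,\cdot)$ the **fault curve** of $R$. An **anomaly** is a pair $m<M$ with $f(R,m)<f(R,M)$. We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$.

Belady, Nelson and Shedler [1] studied the anomaly for two memory sizes, and Fornai and Iványi [4] proved that $f(R,M)/f(R,m)$ is unbounded. Reineke and Grund [8] compared replacement algorithms at pairs of sizes. Zheng and Yang [14] measured anomalies along whole curves of related algorithms on production traces.

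For stack algorithms such as LRU, the memories of different sizes are nested. Mattson et al. [6] used this to obtain the whole curve in one pass. For LRU and a string of length $p$, time $O(p\log p)$ suffices [2], and streaming approximations are known [3]. For FIFO one uses separate simulations, sampling [12] or heuristic reconstruction [10].

Two questions therefore arise. Which curves can FIFO have? Does FIFO admit a counterpart of the method of Mattson et al.? We prove the following.

- One string can put the pages $1,\dots,m$ into the memory of size $m$ in a prescribed order, independently for all $m\le n$ (Theorem 5).
- Every strict ranking of the sizes allowed by the condition of [1] occurs (Theorem 9).
- Every positive function on $[n]$ satisfying the inequalities of Sleator and Tarjan [11] is a fault curve, up to scaling and an absolute constant factor (Main Theorem).
- In the worst case, separate simulation is asymptotically optimal in space among deterministic one-pass algorithms (Theorem 12). Under the Orthogonal Vectors hypothesis its quadratic time exponent is also optimal (Theorem 13).

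## 2 Classical results

Two restrictions on fault curves are known.

**Theorem 1** [1] *Let $m<M$. Some string has an anomaly at $m,M$ if and only if $M<2m-1$.*

**Theorem 2** [11] *If $m\le M$, then $f(R,M)\le \frac{M}{M-m+1}f(R,m)$ for every $R$.*

In [11] the smaller memory may be managed optimally, and there is an additive constant. The constant disappears if we concatenate many copies of $R$ on disjoint sets of pages, since by (1) their fault counts add.

Call a positive function $\varphi$ on $[n]$ **admissible** if

$$\varphi(M)\le \frac{M}{M-m+1}\,\varphi(m)\qquad(1\le m\le M\le n).$$

The construction in [4] uses $m+2$ pages. A prefix arranges the memory of size $m$, while the memory of size $m+1$ keeps its cyclic order. A cyclic string then runs at different fault rates in the two memories. We start from this idea.

## 3 Memories of different sizes are independent

**Lemma 3** *Suppose that a memory of size $m$ is in state $(y_1,\dots,y_m)$, that $y_0$ is another page, and that only $y_0,\dots,y_m$ are referenced. Then the faults occur in the cyclic order $y_0,y_1,\dots,y_m,y_0,\dots$. Whenever $y_0$ is absent, the state is the initial one.*

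**Proof.** Exactly one of these pages is absent, and loading it removes its cyclic successor. □

**Lemma 4** *From any state, a memory of size $m$ can be brought to any queue of $m$ pages of $[m+2]$ by $O(m^3)$ references to $[m+2]$.*

**Proof.** First cause $m$ faults on pages of $[m+2]$. Now list the queue followed by the two absent pages. Referencing the first absent page rotates this list by one place. Exchanging the last two entries costs nothing. So a full turn of $m+2$ rotations, with one exchange, transposes any two neighbours. Any permutation is a product of $O(m^2)$ such transpositions. □

**Theorem 5** *For each $m\in[n]$ let $q_m$ be an arbitrary ordering of $[m]$. There is a string over $[n+2]$ of length $O(n^4)$ after which the memory of size $m$ is in state $q_m$, for every $m\in[n]$.*

**Proof.** For $m=n,n-1,\dots,0$ do the following.

(i) If $m\ge1$, bring memory $m$ to $q_m$ by Lemma 4.

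(ii) If $m<n$, keep referencing the page of $[m+2]$ that is absent from memory $m+1$, until that page is $m+2$.

We claim that after step $m$ all memories larger than $m$ are in their final states. Moreover, if $m\ge1$, memory $m$ has seen only pages of $[m+1]$ since it was in state $q_m$.

This is clear for $m=n$. For $m<n$, step $m$ uses only $[m+2]$, so it does not change the memories of size at least $m+2$. Lemma 3 applies to memory $m+1$. Hence (ii) ends after at most $m+1$ references, all to $[m+1]$, and leaves that memory in state $q_{m+1}$. □

By renaming, the sets $[m]$ may be replaced by any chain $S_1\subset\dots\subset S_n$ with $|S_m|=m$. The states needed later are not nested, but the next lemma lets us change their contents.

A *run* is an execution of a string from a full initial state. Its *hit set* consists of the pages whose first reference is a hit.

**Lemma 6** *Consider a run of size $m$ with hit set $H$, whose first reference is a fault on $y$. Let $|S|=m$, $H\subseteq S$ and $y\notin S$. Then the run starting from a suitable ordering of $S$ has exactly the same faults.*

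**Proof.** For $x\in S$ let $\beta(x)$ be the number of faults preceding the first fault on $x$, truncated at $m$. If there is no fault on $x$, put $\beta(x)=m$. For $x\in H$ let $\alpha(x)-1$ be the largest number of faults preceding a hit on $x$ that comes before any fault on $x$. For $x\notin H$ put $\alpha(x)=1$.

The page in position $j$ of the initial queue is removed by the $j$-th fault. Therefore, by induction along the string and by (1), it suffices to give the pages $x\in S$ distinct positions in their intervals $[\alpha(x),\beta(x)]$.

The original positions do this for $H$. The other intervals are nonempty because $y\notin S$. By Hall's theorem it remains to check that each $[i,j]\subseteq[1,m]$ contains at most $j-i+1$ of the intervals.

For $i>1$ only pages of $H$ are involved. For $i=1$ and $j<m$, the pages involved have their first faults among the faults numbered $2,\dots,j+1$. The case $i=1$, $j=m$ is trivial. □

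Let $\mathcal K\subseteq\mathbf R^n$ be the closure of the set of positive multiples of fault curves on $[n]$. Concatenation on disjoint sets of pages shows that $\mathcal K$ is a convex cone.

A pair $(\ell,u)$ of nonnegative vectors is **attainable** if $\mathcal K$ contains a box $\{\psi:\ell'\le\psi\le u'\}$ with $\ell'\le u'$, $\ell'\le\ell$ and $u'\ge u$. All inequalities are coordinatewise. Sums and nonnegative multiples of attainable pairs are attainable. Taking the vector $\max(\ell',\varphi)$ shows that

$$\text{if $(\ell,u)$ is attainable, $C\ge1$, $\ell\le C\varphi$ and $u\ge\varphi$, then some $\psi\in\mathcal K$ has $\varphi\le\psi\le C\varphi$.}\tag{2}$$

**Lemma 7** *Let $V$ be an infinite string on $N\le n+1$ pages. For each $m<N$, let two runs of size $m$ on $V$ be given, both beginning with a fault, with limiting fault rates $\ell(m)$ and $u(m)$. Suppose that the hit set $H_m$ of the first run contains that of the second, and that $H_1\subseteq\dots\subseteq H_{N-1}$. Put $\ell(m)=u(m)=0$ for $m\ge N$. Then $(\ell,u)$ is attainable.*

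**Proof.** List the pages other than the first page of $V$ so that every $H_m$ is an initial segment. Let $S_m$ consist of the first $m$ of them. Since $|H_m|\le m$, we have $H_m\subseteq S_m$.

Choose one of the two runs for each $m<N$. By Lemma 6 and Theorem 5, some finite prefix $U$ makes all these memories fault on $V$ as in the chosen runs. A memory of size $m\ge N$ has at most $N$ faults on $V$, because any $m+1$ consecutive faults are on distinct pages.

Appending longer and longer initial parts of $V$ to $U$ shows that the vector of chosen rates lies in $\mathcal K$. These vectors are the vertices of a box, and $\mathcal K$ is convex. □

We specify runs by marking references of a two-sided periodic string, so that every page is marked periodically. A marking is **valid for $m$** if a reference is marked exactly when at least $m$ marks lie strictly between it and the preceding mark of the same page. Start anywhere, with the last $m$ marked pages as the queue. By (1), the faults are then exactly the marks.

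## 4 Every permitted ranking occurs

On the string $(0,1,2,3,4)^*$, three frames fault at every reference from the state $(2,3,4)$. From the state $(4,1,3)$ they fault at every second reference. The next lemma makes such a choice for all sizes at once.

**Lemma 8** *Let $b\in[n]$. For $m\le b$ let $h(m)$ be the largest power of two not exceeding $(b+2)/(b-m+2)$, and put $\ell(m)=1/h(m)$ and $u(m)=1$. For $m>b$ put $\ell(m)=u(m)=0$. Then $(\ell,u)$ is attainable. Moreover, for $m\le b$,*

$$\ell(m)\le \frac{4(b-m+1)}{b},\qquad\text{and}\qquad \ell(m)\le\frac12\ \text{ if }\ b\le 2m-2.$$

**Proof.** Let $N=b+1$ and repeat the lap $(0,1,\dots,N-1)$. In lap $t$ mark the pages $x\equiv t\pmod h$. Exactly $N-1\ge m$ marks lie between consecutive marks of a page. Hence $h=1$ is valid for every $m\le b$.

Let $h=h(m)\ge2$. The number of marks between a mark of $x$ and the reference to $x$ one lap earlier is

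$$\lfloor x/h\rfloor+\lfloor (N-x)/h\rfloor\ \ge\ \lfloor (N+1)/h\rfloor-1\ \ge\ N-m .$$

So at most $m-1$ marks separate an unmarked reference from the preceding mark of its page. The marking is valid and has rate $1/h$.

Start at lap $0$. The hit set is $\{x:h\nmid x\}$, which grows with $m$ when $h=h(m)$ and is empty when $h=1$. Lemma 7 applies. The two estimates follow from the definition of $h(m)$. □

**Theorem 9** *Let $r$ be a permutation of $[n]$. There is a string $R$ such that*

$$f(R,m)>f(R,m')\iff r(m)>r(m')\qquad(m,m'\in[n])$$

*if and only if $r(m)>r(M)$ whenever $m<M\le n$ and $M\ge2m-1$.*

**Proof.** Necessity follows from Theorem 1.

For sufficiency put $\varphi(m)=1-2^{-r(m)}$ and $F(m)=\max_{M\ge m}\varphi(M)$, with $F(m)=0$ for $m>n$. Add the pairs of Lemma 8 with weights $F(b)-F(b+1)$. The sum $(\ell,u)$ has $u=F\ge\varphi$ and $\ell(1)=F(1)=\varphi(1)$.

For $m\ge2$ the assumption gives $F(2m-1)\le1-2^{1-r(m)}$. Hence

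$$\ell(m)\le\tfrac12\bigl(F(m)-F(2m-1)\bigr)+F(2m-1)\le 1-2^{-r(m)}=\varphi(m).$$

By (2), $\varphi\in\mathcal K$. A multiple of a fault curve that is close enough to $\varphi$ has the same strict ranking. □

For example, rank the groups $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$ downwards, and the sizes inside each group upwards. We get a single string with $f(R,m+1)>f(R,m)$ for every $m<n$ that is not a power of two.

## 5 Anomaly is universal

To obtain all admissible functions we use a second family of strings, in which the set of active pages slides.

**Lemma 10** *Let $v\ge1$ be a power of two, let $\theta\ge2$ be real, and put $G=v\theta$. Let $N$ be an integer with $G<N\le n+1$. For $m<N$ put $\ell(m)=1+4(G-m)_+/\theta$ and $z=m-G+2$. Put $u(m)=G/(6z)$ if*

$$z\ge\theta,\qquad 6z\le N-G,\qquad\text{and either $\theta$ is an integer or }72z^2\le G\theta,\tag{3}$$

*and put $u(m)=0$ otherwise. For $m\ge N$ put $\ell(m)=u(m)=0$. Then $(\ell,u)$ is attainable.*

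**Proof.** For integers $x$ and $r\ge0$, place an item $(x,r)$ at time $x+r\theta$. Order the items by time, breaking ties by increasing $r$. An item with $r<v$ is a reference to page $x\bmod N$. The other items serve only for counting. The string $V$ starts at $(0,0)$. We measure rates per unit time, which only rescales them.

*Markings.* For an integer $h\ge1$, mark the references $(x,r)$ with $h\mid r$. The rate is $c=\lceil v/h\rceil$. Put $K=ch\theta$ and assume $K<N$. Then $(x,ch)$ precedes $(x+N,0)$.

Let $0\le i<c$ and $1\le t\le h$, and let $\tau$ be the time of $(x,ih)$. A mark $(y,jh)$ lies strictly between $(x,ih)$ and $(x,ih+t)$ exactly when its time is in

$$(\tau,\tau+t\theta]\quad\text{for }j\le i,\qquad\qquad[\tau,\tau+t\theta)\quad\text{for }j>i.$$

If $\theta$ is an integer, there are exactly $ct\theta$ such marks. In this case the marking is valid whenever

$$c(h-1)\theta<m\le ch\theta.\tag{4}$$

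For general $\theta$ take $t=h$. The ranges of $y$ for the different $j$ tile $(x,x+(i+1)h\theta]$ and $[x-(c-1-i)h\theta,x)$. So the number of marks lies in $(K-2,K]$. Every open time interval of length $\theta$ contains at least $c(\theta-1)$ marks. Hence at most $K-c(\theta-1)$ marks separate an unmarked reference from the preceding mark of its page. The marking is therefore valid whenever

$$K-c(\theta-1)<m\le K-2.\tag{5}$$

For $h=1$ there are no unmarked references, and the left inequality is not needed.

*First runs.* If $G-2<m<N$, take $h=v$. There are $\lfloor r\theta\rfloor\le G-2$ marks between $(x,0)$ and a later reference $(x,r)$. There are $N-1$ marks between $(x,0)$ and $(x+N,0)$. So this marking is valid, with rate $1$.

If $m\le G-2$, let $c$ be the least power of two such that $c(\theta-1)>G-m$ or $c=v$. Take $h=v/c$. Then $K=G$, the marking is valid by (5), and $c\le\ell(m)$.

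As $m$ grows, the set of marks shrinks, so the hit sets form a chain. For $m>G-2$ the hit set contains that of every marking considered here.

*Second runs.* If (3) fails, repeat the first run. Otherwise $m>G-2$. Choose the least $k\ge0$ with $2^k\theta\ge z$, and put $h=3\cdot2^k$. Then $h\theta<6z$, so $v/h>u(m)$. If $2^k\ge v$, the first run already has rate above $u(m)$, and we repeat it.

Suppose that $2^k<v$. As $v$ is a power of two, $ch-v$ equals $h/3$ or $2h/3$. Consequently

$$m\le K-2,\qquad K-m<h\theta,\qquad K<G+h\theta<N.$$

If $72z^2\le G\theta$, then $2h^2\le v$. Thus $c\ge2h$ and $c(\theta-1)\ge h\theta$. By (5) the marking is valid, and its rate is $c\ge v/h$.

If $\theta$ is an integer, consider the nondecreasing map

$$c'\mapsto\Bigl\lceil v\big/\lceil m/(c'\theta)\rceil\Bigr\rceil$$

of $[v]$ into itself. The image of $c$ is at least $c$, since $m\le ch\theta$. Iteration therefore reaches a fixed point $c'\ge c$. Put $h'=\lceil m/(c'\theta)\rceil\le h$. The marking with step $h'$ has rate $c'$ and satisfies (4). It also satisfies $c'h'\theta<G+h'\theta<N$, so it is valid.

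Lemma 7 completes the proof. □

**Lemma 11** *Let $1\le a\le b\le n$ be integers and let $0\le s\le a$. For $m\le b$ put*

$$\ell(m)=1+\frac{s(a-m)_+}{a},\qquad 
t(m)=\begin{cases}s,&m<a,\\[2pt] \min\bigl(s,\frac{m}{m-a+1}\bigr),&m\ge a.\end{cases}$$

*For $m>b$ put $\ell(m)=t(m)=0$. Then $(768\ell,t)$ is attainable.*

**Proof.** We may assume $s>0$. We add three cyclic pairs and at most two sliding pairs.

For $M\in[a,b]$, take the pair of Lemma 8 with parameter $M$ and multiply it by $t(M)$. Its upper vector equals $t(M)$ on $[M]$. Its lower vector vanishes beyond $M$, and on $[M]$ it is at most

$$4t(M)\,\frac{(M-a+1)+(a-m)}{M}\le4\ell(m).$$

Use this for

$$M_1=\min\bigl(b,\,a-1+\lfloor4a/s\rfloor\bigr),\qquad M_2=\min\bigl(b,\,a-1+\lfloor4\sqrt a\rfloor\bigr),\qquad M_3=b.$$

If $s>4$, add two pairs of Lemma 10 with $N=b+1$.

(A) Let $v$ be the largest power of two not exceeding $s/2$, and let $\theta=a/v$. Then $G=a$ and $2\le\theta<4a/s$.

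(B) Let $v$ be the largest power of two not exceeding $\min(s,\sqrt a)/2$, and let $\theta=\lfloor a/v\rfloor$. Then $a-v+1\le G\le a$ and $\max(2,v)\le\theta<\max(4a/s,4\sqrt a)$.

In both cases the lower vector is at most $1+4v(1-m/a)_+\le2\ell(m)$ on $[b]$, and it vanishes beyond $b$. So the sum of all the lower vectors is at most $16\ell$. It remains to show that at each $m\le b$ one of the upper vectors is at least $t(m)/48$.

Put $e=m-a+1$. If $e\le4a/s$, then $m\le M_1$ and $t(M_1)\ge s/4$, which suffices.

Now let $e>4a/s$. For $m\le M\le b$ we have $t(M)\ge t(m)\,e/(M-a+1)$. Thus $M_3$ suffices if $12e\ge b-a+1$, and $M_2$ suffices if $\sqrt a/12\le e\le4\sqrt a$. If $e\ge a$, then $t(m)\le\min(s,2)\le2t(b)$, and $M_3$ suffices again.

In the remaining cases $4a/s<e<a$. Hence $s>4$ and $t(m)<2a/e$. Also $12e<b-a+1\le N-G$ for both sliding pairs.

If $e<\sqrt a/12$, use (A). Here $\theta\le z=e+1\le2e$ and $72z^2\le2a\le G\theta$.

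If $e>4\sqrt a$, use (B). Here $\theta$ is an integer and $\theta<e\le z\le e+v\le2e$.

In both cases (3) holds and $G\ge a/2$. The upper vector is therefore at least $a/(24e)\ge t(m)/48$. □

**Main Theorem** *The fault curve of every nonempty string is admissible. Conversely, for every $n$ and every admissible $\varphi$ on $[n]$, there are a string $R$ and a number $\lambda>0$ such that*

$$\varphi(m)\le\lambda f(R,m)\le2^{13}\varphi(m)\qquad\text{for all }m\in[n].$$

**Proof.** The first statement is Theorem 2. For the converse put $F(n+1)=0$ and

$$F(m)=\max_{M\ge m}\varphi(M),\qquad g(m)=\max_{M\ge m}\varphi(M)\frac{M-m+1}{M}.$$

Both functions are nonincreasing. Admissibility gives $g\le\varphi$. Since $(M-m+1)/M\ge1/m$, we also have $F(m)\le mg(m)$.

Cut $[n]$ into the maximal intervals on which $2^{\lceil\log_2g\rceil}$ is constant. Let $1=a_1<\dots<a_J$ be their left ends, let $w_1>\dots>w_J$ be the constants, and put $a_{J+1}=n+1$. Put $s_j=F(a_j)-F(a_{j+1})$. Then $0\le s_j\le a_jw_j$.

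Apply Lemma 11 with $a=a_j$, $b=a_{j+1}-1$ and $s=s_j/w_j$. Multiply the resulting pair by $w_j$ and sum over $j$. Call the sum $(\ell,u)$, and let $a_k\le m<a_{k+1}$.

The upper vector satisfies

$$u(m)=\min\Bigl(s_k,\frac{w_km}{m-a_k+1}\Bigr)+F(a_{k+1})\ge\varphi(m).$$

Indeed, $s_k+F(a_{k+1})=F(a_k)\ge\varphi(m)$, and $w_k\ge g(a_k)\ge\varphi(m)(m-a_k+1)/m$.

The lower vector satisfies

$$\frac{\ell(m)}{768}=\sum_{j\ge k}w_j+\sum_{j>k}s_j\Bigl(1-\frac m{a_j}\Bigr).$$

The first sum is at most $2w_k\le4g(m)$. Put $x_k=m$ and $x_j=a_j$ for $j>k$. By partial summation, the second sum equals

$$\sum_{j>k}F(x_j)\Bigl(\frac m{x_{j-1}}-\frac m{x_j}\Bigr)\le\sum_{j>k}F(x_j)\Bigl(1-\frac{x_{j-1}}{x_j}\Bigr)\le\sum_{j>k}g(x_{j-1})\le\sum_{j\ge k}w_j\le4g(m).$$

The middle inequality holds because $F(x_j)=\varphi(M)$ for some $M\ge x_j$.

Hence $\ell\le6144\varphi$. By (2), some $\psi\in\mathcal K$ satisfies $\varphi\le\psi\le6144\varphi$. Any multiple of a fault curve that is close enough to $\frac54\psi$ has the required property. □

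## 6 The fault curve is hard to compute

An **$\alpha$-approximation** of a number $f$ is a number in $[f,\alpha f]$. A *one-pass algorithm* reads $R$ once, then receives $m\in[n]$ and estimates $f(R,m)$.

Consider strings over $[n+2]$ of length polynomial in $n$. The exact LRU curve can be maintained in $O(n\log n)$ bits [6]. Separate simulation of the $n$ FIFO memories takes $\frac12n^2\log_2n+O(n^2)$ bits.

**Theorem 12** *Let $1\le\alpha\le n/8$, and consider strings over $[n+2]$ of length $O(n^6)$. A deterministic one-pass $\alpha$-approximation algorithm needs $\frac12n^2\log_2(n/\alpha)-O(n^2)$ bits. A randomized one that succeeds with probability at least $2/3$ for each $R$ and $m$ needs $\Omega(n^2/\alpha)$ bits.*

**Proof.** Let $K=\lceil2\alpha\rceil$, and let $L=O(n^4)$ bound the length of the prefixes $U$ of Theorem 5. Let $k$ be the least integer exceeding $\alpha(L+n+1)$.

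We append $T^k$ to $U$, where $T$ is a string over $[m+1]$. By Lemma 3, memory $m$ faults in *rounds* $(m+1,q_m)$. If a round takes one copy of $T$, there are at least $k(m+1)$ faults. If every round takes at least $K$ copies, there are at most $L+(m+1)(1+k/K)$ faults in all. An $\alpha$-approximation distinguishes these two cases.

*Deterministic algorithms.* Let $T=(m+1,q)$, where $q$ is an ordering of $[m]$. A round takes $w$ copies, where $w$ is the number of maximal segments of $q_m$ that increase with respect to $q$. In particular, $w=1$ if $q_m=q$.

At most $K^m$ orderings $q_m$ have $w\le K$, since such an ordering is determined by the segment number of each page. Repeatedly select a remaining ordering $q$ and discard all orderings with $w\le K$. This selects at least $m!/K^m$ orderings, any two of which are distinguished by some $T$.

By Theorem 5 the selected orderings can be combined freely over $m\in[n]$. Different combinations must leave the algorithm in different states. So the number of bits is at least

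$$\sum_{m\le n}\log_2\frac{m!}{K^m}=\frac12n^2\log_2\frac n\alpha-O(n^2).$$

*Randomized algorithms.* Cut each $[m]$ into $\lfloor m/K\rfloor$ groups of $K$ consecutive pages and a remainder. Obtain $q_m$ from $(1,\dots,m)$ by reversing some of the groups. The prefix $U$ then encodes $\Omega(n^2/\alpha)$ arbitrary bits.

To read one bit, let $T$ list $m+1$, then the groups in order, then the remainder. The queried group is listed upwards only. Every other group is listed upwards and then downwards. If the queried group was not reversed, a round takes one copy of $T$. If it was reversed, each copy has at most one fault in that group, so a round takes at least $K$ copies.

Thus any chosen bit can be recovered from the state of the algorithm with probability at least $2/3$. The one-way communication bound for the index problem [5] says that this requires a number of bits linear in the number encoded. □

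In the Orthogonal Vectors problem we are given $a_1,\dots,a_N,b_1,\dots,b_N\in\{0,1\}^d$, and we ask whether $a_s\cdot b_j=0$ for some $s,j$. The **Orthogonal Vectors hypothesis** says that for every $\varepsilon>0$ there is a $c$ such that dimension $d=c\log N$ cannot be handled in time $O(N^{2-\varepsilon})$. It follows from the Strong Exponential Time Hypothesis [13].

Separate simulation gives the whole curve of a string of length $p$ in time $O(p^2)$.

**Theorem 13** *Assume the Orthogonal Vectors hypothesis, and let $0<\varepsilon\le1$. No algorithm running in time $O(p^{2-\varepsilon})$ computes $p^{\varepsilon/32}$-approximations of all the numbers $f(R,1),\dots,f(R,p)$ for all strings $R$ of length $p$.*

Logic was encoded in a FIFO memory of one size by Monniaux and Touzeau [7]. Reineke and Salinger [9] showed that a single reference can change the FIFO fault rate by a large factor. We use both ideas, but each memory size now works on a different input vector.

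**Proof.** For an integer $h\ge1$ put $B=200N$ and $L=(2h+1)B/10\ge60N$. The memory of size $m=10L+s$, where $s\in[N]$, will test the vector $a_s$. The symbol $\langle t\rangle$ denotes *padding* by $t$ new pages that are never used again.

*The stages.* There are data pages $y_1,\dots,y_N$. Stage $k=1,\dots,d$ is the string

$$\overleftarrow P\,\overleftarrow Q\,\langle L\rangle\,Y\,\langle7L\rangle\,Y\,\langle2L-3N\rangle\,P\,\langle N\rangle\,Q\,\langle5L\rangle\,Y\,Z\,\langle7L\rangle\,Y\,\langle3L-N+1\rangle\,Y'\,\langle3L\rangle .$$

Its parts are as follows.

- $P=(p_1,\dots,p_N)$ and $Q=(z_1,\dots,z_{2N})$ are new in each stage. An arrow denotes reversal.
- $Y'$ lists the pages $y_j$ with $b_j(k)=1$, and $Y$ is $Y'$ followed by the other data pages.
- $Z$ contains $1+a_i(k)-a_{i-1}(k)$ of the two pages $z_{2i-1},z_{2i}$ for each $i\in[N]$, where $a_0(k)=1$.

Two consecutive stages contain fewer than $L$ references outside the padding. By (1), within two consecutive stages a page is present if at most $9L$ padding has followed its loading. It is absent if at least $11L$ padding has followed.

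Hence each data page either faults in the first and third $Y$ of a stage and hits in the other two, or does the opposite. Call it *early* in the first case and *late* in the second. In stage 1 all data pages are early.

The first two copies of $Y$ cause exactly $N$ faults together. So exactly $10L$ faults lie between the loading of $p_1$ and the string $P$. In $P$, therefore, precisely $p_1,\dots,p_s$ are hits.

Exactly $10L-2N+(N-s)+N=10L-s$ faults lie between the loading of $z_1$ and the string $Q$. In $Q$, therefore, precisely $z_1,\dots,z_{2s}$ are hits. When $Z$ arrives, these pages are absent and the other pages of $Q$ are present. Thus $Z$ causes exactly $s-1+a_s(k)$ faults.

Suppose that there are $E\ge1$ early pages. The third $Y$ loads them consecutively. The number of faults between the loading of the first one and $Y'$ is

$$(E-1)+(s-1+a_s(k))+7L+(N-E)+(3L-N+1)=m-1+a_s(k).$$

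Late pages always hit in $Y'$. If $a_s(k)=0$, the early pages hit too. If $a_s(k)=1$, the first early page has just been removed, and each fault removes the next one. Then all early pages of $Y'$ fault. The next two copies of $Y$ come after $4L$ and $11L$ padding, so these pages become late. All other pages keep their type.

After $d$ stages, the number $E$ of early pages is therefore the number of $j$ with $a_s\cdot b_j=0$.

*Reading the result.* Take new blocks $A_1,\dots,A_h,C_1,\dots,C_h,D,X$ of $B$ pages each. A block is always referenced in the same internal order. Let $A=A_1\cdots A_h$, so that $10L/3\le|A|<5L$. With new $P$ and $Q$, and with $Y$ listing the data pages, append

$$\overleftarrow P\,\overleftarrow Q\,\langle L\rangle\,Y\,\langle7L\rangle\,Y\,\langle2L-3N\rangle\,P\,A\,Y\,P\,\langle10L-hB\rangle\,A .$$

The first $A$ acts as padding. As above, the last $Y$ causes $E$ faults and the last $P$ causes $s$ faults. So $m-1+E$ faults lie between the loading of the first page of $A$ and the last copy of $A$.

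If $E=0$, that copy has no faults, and $A$ forms the oldest part of the queue. If $E\ge1$, all of $A$ is reloaded and forms the newest part.

Now append $DA_1C_1\cdots A_hC_h$. If $E\ge1$, the blocks $A_i$ hit. If $E=0$, each of their pages is removed before it is referenced. The last $10L=(2h+1)B$ pages loaded are thus

$$A_1\cdots A_hDC_1\cdots C_h\quad\text{if }E\ge1,\qquad\qquad DA_1C_1\cdots A_hC_h\quad\text{if }E=0.$$

Finally append $(h+1)d$ copies of $T=XA_1\cdots A_hDC_1\cdots C_h$. Since $(2h+1)B\le m<(2h+2)B$, rule (1) shows that the last $2h+1$ blocks loaded are present, and that every page of the remaining block faults. So Lemma 3 applies to whole blocks.

If $E\ge1$, every reference faults. If $E=0$, a round of $|T|$ faults takes $h+1$ copies of $T$: first $X,D$, then $A_1,C_1$, and so on up to $A_h,C_h$.

The part of the string before the copies of $T$ has length at most $(29d+36)L\le7d|T|$. Hence the whole string $R$ satisfies

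$$f(R,m)\ge(h+1)d|T|\quad\text{if }E\ge1,\qquad\qquad f(R,m)\le8d|T|\quad\text{if }E=0 .$$

*Parameters.* The string has length $p=O(h^2dN)$ and can be written down in linear time. Take $h=\lceil N^{\varepsilon/8}\rceil$. For $d=c\log N$ and large $N$ we have $p\le N^2$, so $p^{\varepsilon/32}<(h+1)/8$.

The assumed algorithm would therefore distinguish the two cases for every $s$. It would solve Orthogonal Vectors in time $O(p^{2-\varepsilon})=O(N^{2-\varepsilon/2})$ for every $c$, contrary to the hypothesis. □

## 7 Summary

The two classical restrictions on FIFO each concern only two memory sizes, yet they describe the whole fault curve. Theorem 1 determines its strict rankings exactly. Theorem 2 determines its shapes up to scaling and a constant factor.

We did not optimize the factor $2^{13}$. It cannot be replaced by a number below $2$. To see this, take $n=2m-1$ and $\varphi=1$, except that $\varphi(m)=m/(2m-1)$. This function is admissible, while Theorem 1 forces $f(R,2m-1)\le f(R,m)$. An exact description of the cone $\mathcal K$ remains open.

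Theorems 12 and 13 are worst-case statements about algorithms that answer for every size. They do not rule out methods that are accurate on particular workloads or at a few chosen sizes.
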